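\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\si}{\sigma}
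\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
We study spin systems whose pair interaction has bounded operator norm and whose covariance matrix is bounded uniformly in the external fields. Examples are interactions whose spectral width stays below the mean field threshold, and Ising models on graphs of any degree in the tree-uniqueness regime with a fixed gap. With no further restriction on the temperature, we prove two dimension-free entropy inequalities for conservative dynamics of such systems. First, for two-valued spins, the Gibbs measure at any fixed magnetization satisfies an approximate Shearer inequality, in which the probability of covering a site is replaced by the probability of covering a pair. Second, for any fixed number of spin values and any choice of blocks, the nonlinear recombination dynamics of Caputo and Sinclair contracts relative entropy at a rate proportional to the covering probability, provided the single-site marginals are bounded below. The spectral threshold is optimal for both results. We also show that negative dependence is not enough for the first inequality, which fails by a polynomial factor for certain determinantal measures.
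\end{abstract}

\title[Entropy factorizations under conservation laws]{Entropy Factorizations\\ under Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Let $J$ be a symmetric $n\times n$ matrix and let $h\in\R^n$. The Ising model with $k$ plus spins is the probability measure on $\{-1,+1\}^n$ given by
\begin{equation}\label{eq:canonical}
\mu^k(\si)\propto \exp\big(\tfrac12\ip{\si}{J\si}+\ip{h}{\si}\big)\,\one_{\{N(\si)=k\}},
\end{equation}
where $N(\si)$ is the number of plus spins. This is the canonical measure. The same expression without the constraint defines the grand canonical measure $\mu$. One expects that if $\mu$ relaxes quickly for every external field, then so do the natural dynamics that conserve the magnetization. This paper proves two statements of this kind for relative entropy and general block updates.

Without constraints, block updates are governed by the approximate Shearer inequality of Caputo and Parisi \cite{CP21}. On graphs of bounded degree it follows from spectral independence and marginal bounds \cite{BCCPSV}. Caputo, Chen and Parisi \cite{CCP} used stochastic localization \cite{Eld,CE} to prove it with no assumption on the degrees. For Ising spins their results hold when the spectrum of $J$ lies in an interval of length less than one, and also throughout the tree-uniqueness regime. See \cite{DF} for a recent degree-free criterion in terms of spectral independence.

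Less is known when there is a conservation law. On lattices the classical results go back to Lu and Yau \cite{LY}. On general graphs of bounded degree, zero-freeness and local limit theorems give rapid mixing of swap dynamics for independent sets of a given size \cite{JMPV} and for the ferromagnetic Ising model in the uniqueness regime \cite{KPPY}. For general interactions, Bauerschmidt, Bodineau and Dagallier \cite{BBD} proved log-Sobolev inequalities for $\mu^k$ when the spectral width of $J$, on vectors with zero sum, is less than $1/2$. The same threshold appears in \cite[Theorem 2.8 and Lemma 4.4]{CCP}, where conservative components are decoupled from each other but blocks cannot cut through a component. Half of the temperature range is lost in these arguments because conditioning a product measure on its sum can double its covariance. The Shearer-type inequalities we know of that allow arbitrary blocks in a conservative system concern uniform measures, for instance on permutations \cite{BC,CSa}.

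The conservative example in \cite{CCP} was motivated by the nonlinear dynamics of Caputo and Sinclair \cite{CS24}. In this discrete analogue of the Boltzmann equation, two independent samples from the current distribution exchange some of their spins. Every single-site marginal is conserved, so the number of conservation laws grows with $n$. Fast convergence in total variation was proved in \cite{CS24} when $\max_i\sum_j|J_{ij}|$ is below a small constant. Entropy decay has been proved without interaction \cite{CS18,CP24}, and for single-spin exchanges at weak interaction, by means of Kac's particle system \cite{CM}; see also \cite{ACCMS} for independent sets.

We show that neither kind of conservation law requires a stronger high-temperature assumption. We assume that $J$ has bounded norm and that the covariance of the grand canonical measure is bounded uniformly in the fields. The covariance bound is necessary for the strong approximate Shearer inequality of \cite{CCP}. Our first result, Theorem \ref{th:canonical}, is an approximate Shearer inequality for $\mu^k$, uniform in $n$, $k$ and $h$. It doubles the spectral range of \cite{BBD}, which makes that range optimal, and it covers the tree-uniqueness regime for both signs of the interaction and all degrees. Our second result, Theorem \ref{th:nonlinear}, is an entropy contraction for the nonlinear dynamics, for arbitrary blocks and $q$-valued spins, when the marginals are bounded below. Both apply to the Sherrington--Kirkpatrick model with $\beta<1/4$.

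The arguments of \cite{BBD,CCP} handle the constraint through negative dependence or log-concavity of the reference measure. One might therefore expect our Shearer inequality to hold for every homogeneous strongly Rayleigh measure \cite{BBL}. Theorem \ref{th:counter} shows that it does not. The counterexample comes from the rank method in monotone complexity \cite{Raz,PR17,PR18}.

As in \cite{CCP}, we remove the interaction by stochastic localization. Two new ingredients avoid the loss of a factor two. For the canonical measure, we show that conditioning on the magnetization preserves covariance bounds. This needs a local limit theorem only up to constant factors, which we obtain from the localization itself. For the nonlinear dynamics, we do not use a particle system. We localize the two parents independently and follow the distance to the whole family of tilted Gibbs measures.

Our constants deteriorate faster than polynomially near the thresholds, and we make no claim at the critical point. Theorem \ref{th:canonical} is restricted to two-valued spins. It is informative only when every pair of sites lies in some block, so it does not address nearest-neighbor exchanges.

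\section{Setting and main results}

\subsection{Spin system}
Let $V=[n]$, with $n\ge2$, and let $S$ be a set of $q\ge 2$ affinely independent unit vectors in $\R^d$. Ising spins correspond to $S=\{-1,+1\}$. General $q$-valued spins correspond to the standard basis of $\R^q$. Given a symmetric $dn\times dn$ matrix $J$ and $h\in\R^{dn}$, the Gibbs measure on $\Omega=S^V$ is
\[
\mu(\si)=\mu_{J,h}(\si)\propto\exp\big(\tfrac12\ip{\si}{J\si}+\ip h\si\big).
\]
Every function on $S$ is affine, so $h$ represents arbitrary self potentials. Adding a multiple of the identity to $J$ does not change $\mu$. For a measure $\rho$ on $\Omega$, we write $\Cov[\rho]$ for the covariance matrix of $\si$, and $\cT_v\rho\propto e^{\ip v\si}\rho$ for the tilted measure. The symbol $\preceq$ denotes the order of quadratic forms.

\begin{definition}\label{def:stable}
Let $K,L\ge1$. The interaction $J$ is \emph{$(K,L)$-stable} if $0\preceq J\preceq L$ and $\Cov[\mu_{J,h}]\preceq K$ for every $h$.
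\end{definition}

The strong approximate Shearer inequality implies such a covariance bound \cite[Lemma 4.3]{CCP}. We use the following known examples, where $\delta\in(0,1)$.
\begin{enumerate}
\item[(E1)] For Ising spins, if $0\preceq J\preceq 1-\delta$, then $J$ is $(1/\delta,1)$-stable \cite{BB,CE}. For the standard basis of $\R^q$, if $0\preceq J\preceq 2(1-\delta)$, then $J$ is $(1/\delta,2)$-stable \cite[Lemma 3.4]{CCP}. The matrix $\Gamma$ of \cite{CCP} is $J/2$.
\item[(E2)] Consider Ising spins on a graph with adjacency matrix $A_G$ and maximum degree $\Delta\ge3$. If $(\Delta-1)\tanh|\beta|\le1-\delta$, then $\beta A_G+|\beta|\Delta I$ is $(O(1/\delta),4)$-stable; see the proof of \cite[Theorem 2.6]{CCP}.
\item[(E3)] For a ferromagnetic Ising model, the entries of the covariance matrix are nonnegative and are largest at $h=0$ \cite{DSS}. The nearest-neighbor ferromagnet on $\mathbb Z^D$ has finite susceptibility for $\beta<\beta_c$ \cite{ABF}. Hence, after a diagonal shift, its restriction to any finite set is $(K,L)$-stable with $K,L$ depending only on $\beta$ and $D$.
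\end{enumerate}

\subsection{Entropy factorizations}
Let $\si$ have law $\rho$ and let $f=f(\si)\ge0$. For a random variable $W$ on the same probability space, set
\[
\Ent_\rho f=\E\Big[f\log\frac f{\E f}\Big],\qquad \Ent_\rho(f\mid W)=\E\Big[f\log\frac{f}{\E[f\mid W]}\Big].
\]
If $\nu=f\rho$ is a probability measure, then $\Ent_\rho f$ is the relative entropy $H(\nu\,|\,\rho)$. Jensen's inequality gives
\begin{equation}\label{eq:mono}
\Ent_\rho(f\mid W)\ \ge\ \Ent_\rho(f\mid W,W').
\end{equation}
For a probability vector $\alpha=(\alpha_A)_{A\subset V}$, define the covering probabilities of sites and of pairs,
\[
\gamma(\alpha)=\min_i\sum_{A\ni i}\alpha_A,\qquad \gamma_2(\alpha)=\min_{i\ne j}\sum_{A\supset\{i,j\}}\alpha_A .
\]
The approximate Shearer inequality bounds $\gamma(\alpha)\Ent_\rho f$ by a constant times $\sum_A\alpha_A\Ent_\rho(f\mid\si_{A^c})$. This is impossible for a canonical measure, since updates of a single site do nothing. We use the following substitute, which appears in \cite{CSa} for permutations and spheres.

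\begin{definition}
The measure $\rho$ satisfies the \emph{pair Shearer inequality} with constant $C$ if, for all $\alpha$ and all $f\ge0$,
\begin{equation}\label{eq:pair}
\gamma_2(\alpha)\Ent_\rho f\le C\sum_{A\subset V}\alpha_A\Ent_\rho(f\mid\si_{A^c}).
\end{equation}
\end{definition}

For an inequality that is uniform in the fields, $\gamma_2(\alpha)$ is the right coefficient for every $\alpha$. Indeed, strong fields can freeze all spins of $\mu^k$ except those at $i$ and $j$, leaving one plus spin to be shared between them. Then only the blocks containing both sites contribute.

\subsection{Conservative dynamics}
The \emph{$\alpha$-block dynamics} for $\rho$ picks $A$ with probability $\alpha_A$ and resamples $\si$ given $\si_{A^c}$. By convexity, \eqref{eq:pair} implies that each step multiplies $H(\cdot\,|\,\rho)$ by at most $1-\gamma_2(\alpha)/C$. For Ising spins, let $\si^-$ be obtained from $\si$ by flipping a uniformly chosen plus spin. The \emph{down-up walk} for $\mu^k$ resamples $\si$ given $\si^-$.

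The \emph{nonlinear $\alpha$-block dynamics} is the following map $p\mapsto R_\alpha(p)$ on probability measures on $\Omega$. Draw $\si,\si'$ independently from $p$, and pick $A$ with probability $\alpha_A$. Resample the pair $(\si,\si')$ from $\mu\otimes\mu$ given
\begin{equation}\label{eq:GA}
G_A=(\si+\si',\ \si_{A^c},\ \si'_{A^c}).
\end{equation}
In other words, the two configurations exchange their spins on a random subset of $A$. The two new configurations have the same law, and this law is $R_\alpha(p)$. For Ising spins, the choice $\alpha_V=1$ and the uniform choice of a single site give the nonlinear block dynamics and the nonlinear Glauber dynamics of \cite{CS24}.

The map $R_\alpha$ depends on $J$ but not on $h$, and it preserves all single-site marginals. If the marginals of $p$ are positive, then by the standard theory of exponential families exactly one measure $\mu_{J,h}$ has the same marginals. We denote it by $\mu_p$.

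\subsection{Main results}

\begin{theorem}\label{th:canonical}
Consider Ising spins with a $(K,L)$-stable interaction. For every $h\in\R^n$ and every $0<k<n$, the canonical measure $\mu^k$ satisfies the pair Shearer inequality with constant
\[
C=\exp(c_0K^2L^5),
\]
where $c_0$ is an absolute constant. Moreover, $\Ent_{\mu^k} f\le Ck\Ent_{\mu^k}(f\mid\si^-)$ for all $f\ge0$.
\end{theorem}

Fix $K,L$ and suppose that $\|h\|_\infty\le n^{O(1)}$. By Pinsker's inequality, the $\alpha$-block dynamics then mixes in $O(\gamma_2(\alpha)^{-1}\log n)$ steps, and the down-up walk mixes in $O(k\log n)$ steps. For example, split $V$ into any three parts and update two of them at a time, chosen at random. This chain mixes in $O(\log n)$ steps.

The main step in the proof is the following comparison between the two ensembles.

\begin{theorem}\label{th:cov}
Under the assumptions of Theorem \ref{th:canonical}, $\Cov[\mu^k]\preceq c_0K^2L^4$.
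\end{theorem}

\begin{corollary}\label{cor:examples}
In each case below, the Ising measure \eqref{eq:canonical} satisfies the conclusions of Theorem \ref{th:canonical} with a constant independent of $n$, $k$ and $h$.
\begin{enumerate}
\item The quadratic form $J$, restricted to vectors with zero sum, has its eigenvalues in an interval of length $1-\delta$. The constant is $\exp(O(\delta^{-2}))$.
\item $J=\beta A_G$, where $G$ has maximum degree $\Delta\ge3$ and $(\Delta-1)\tanh|\beta|\le1-\delta$. The constant is $\exp(O(\delta^{-2}))$, independently of $\Delta$.
\item $J=\beta A_G$, where $G$ is a finite induced subgraph of $\mathbb Z^D$ and $0\le\beta<\beta_c$ is fixed.
\item With high probability, the Sherrington--Kirkpatrick model with fixed $0\le\beta<1/4$, and the Ising model on a random $\Delta$-regular graph with fixed $\Delta\ge3$ and fixed $|\beta|<1/(4\sqrt{\Delta-1})$.
\end{enumerate}
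\end{corollary}

\begin{proof}
In case (1), let $\Pi$ be the orthogonal projection onto vectors with zero sum, and let $a$ be the left endpoint of the interval. On $\{N=k\}$ both $\si-\Pi\si$ and $|\Pi\si|$ are constant. Hence replacing $J$ by $\Pi(J-aI)\Pi$ only changes $h$, and (E1) applies. Cases (2) and (3) follow from (E2) and (E3). Case (4) follows from (1): the relevant width is at most $4\beta+o(1)$ for the GOE matrix, and at most $4|\beta|\sqrt{\Delta-1}+o(1)$ for the random regular graph \cite{Fri}.
\end{proof}

Our second result holds for any number of spin values.

\begin{theorem}\label{th:nonlinear}
Let $J$ be $(K,L)$-stable and let $\eps>0$. There is $c=c(q,K,L,\eps)>0$ such that, for all $\alpha$ and every probability measure $p$ on $\Omega$ with $p(\si_i=x)\ge\eps$ for all $i\in V$ and $x\in S$,
\begin{equation}\label{eq:nonlinear}
H(R_\alpha(p)\,|\,\mu_p)\le\big(1-c\,\gamma(\alpha)\big)\,H(p\,|\,\mu_p).
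\end{equation}
\end{theorem}

The assumption on $p$ is preserved by the dynamics, so \eqref{eq:nonlinear} can be iterated. Since $p$ and $\mu_p$ have the same marginals, $H(p\,|\,\mu_p)\le n\log q+Ln/2$. Thus the total variation distance to $\mu_p$ is at most $\eta$ after $O(\gamma(\alpha)^{-1}\log(n/\eta))$ steps. This applies to all the examples (E1)--(E3).

Some dependence on $\eps$ is necessary even for $J=0$; compare \cite{CS18}. Let $p$ give mass $\eps$ to the all-plus configuration and mass $1-\eps$ to the all-minus one. Then $H(p\,|\,\mu_p)\ge(n-1)\eps\log(1/\eps)$, while one step decreases it by at most $\log4+2\eps n\log2$.

\begin{remark}[Optimality of the spectral threshold]\label{rem:sharp}
Fix $\beta>1$. Both theorems fail for some Ising interactions with $0\preceq J\preceq\beta$.

For Theorem \ref{th:canonical}, let $v\in\{-1,+1\}^n$ have zero sum, and take $J=\beta vv^{T}/n$, $h=0$ and $k=n/2$. Under $\mu^k$, the variable $\ip v\si/n$ is symmetric and has the Curie--Weiss rate function. Hence $\mu^k(|\ip v\si|\le4)$ is exponentially small. With $\alpha$ uniform on pairs and $f=\one_{\{\ip v\si>0\}}$, the constant in \eqref{eq:pair} must be exponentially large.

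For Theorem \ref{th:nonlinear}, let $\mu$ consist of two independent Curie--Weiss models at inverse temperature $\beta$, on the same odd number of sites. Let $p$ be $\mu$ conditioned on the event that the two magnetizations have the same sign. Then $\mu_p=\mu$ and $H(p\,|\,\mu)=\log2$. A single-site exchange can leave this event only if a magnetization equals $\pm1$, which has exponentially small probability. By data processing, one step decreases the relative entropy by an exponentially small amount.
\end{remark}

\subsection{Determinantal measures}
When $J=0$, the measure $\mu^k$ satisfies \eqref{eq:pair} with $C=1$; see Lemma \ref{lem:slice}. It is a basic example of a homogeneous strongly Rayleigh measure. Another is the determinantal measure $\rho(U)\propto\det(B_U)^2$ on the $k$-subsets $U$ of $V$, where $B$ is a $k\times n$ matrix of rank $k$ and $B_U$ consists of the columns indexed by $U$ \cite{BBL}. We identify a subset with the configuration that is plus on it.

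\begin{theorem}\label{th:counter}
There are constants $\gamma_0,c>0$ such that the following holds for infinitely many $n$. There exist a determinantal measure $\rho$ on the $n/2$-subsets of $[n]$, weights $\alpha$ with $\gamma_2(\alpha)\ge\gamma_0$, and $f\ge0$ with $\Ent_\rho f>0$, such that
\[
\sum_{A\subset V}\alpha_A\Ent_\rho(f\mid\si_{A^c})\le n^{-c}\Ent_\rho f .
\]
\end{theorem}

\section{Proof of Theorem \ref{th:canonical} and Theorem \ref{th:cov}}

\subsection{Stochastic localization}
We view localization as a Gaussian observation, as in \cite{EM}. Let $\si$ have law $\rho$, let $Z$ be an independent standard Gaussian vector, and for $J\succeq0$ set
\begin{equation}\label{eq:Y}
Y=J\si+J^{1/2}Z .
\end{equation}
By Bayes' formula on the range of $J$, the law of $\si$ given $Y$ is
\begin{equation}\label{eq:posterior}
\rho_Y(\si)\propto\rho(\si)\exp\big(\ip Y\si-\tfrac12\ip\si{J\si}\big).
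\end{equation}
If $\rho=\mu_{J,h}$, this is the product measure with fields $h+Y$. If $\rho=\mu^k$, it is that product measure conditioned on $N=k$.

Suppose that $\Cov[\cT_v\rho]\preceq K$ for all $v$. This matrix is the Hessian of the logarithmic Laplace transform at $v$, so
\begin{equation}\label{eq:subg}
\log\rho\big(e^{\ip u{\si-\rho(\si)}}\big)\le K|u|^2/2\qquad\text{for all }u,
\end{equation}
where $\rho(\si)$ denotes the mean vector. In particular, if $\rho=\mu_{J,h}$ and $J$ is $(K,L)$-stable, then $\xi=Y-\E Y$ satisfies
\begin{equation}\label{eq:xi}
\log\E\, e^{\ip u\xi}\le\kappa|u|^2/2,\qquad \kappa:=2KL^2 .
\end{equation}

The next lemma is the entropy conservation estimate of \cite{CE}; see also \cite[Lemma 3.2]{CCP}. We run the localization isotropically and then add noise. In this way the covariance bound is needed only for tilts of $\rho$, and not at intermediate temperatures.

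\begin{lemma}\label{lem:loc}
Let $\rho$ be any probability measure on $\Omega$ with $\Cov[\cT_v\rho]\preceq K$ for all $v$, and let $0\preceq J\preceq L$. Then, for all $f\ge0$ and all real $g$,
\[
\Ent_\rho(f\mid Y)\ge e^{-KL}\Ent_\rho f,\qquad \E\Var_{\rho_Y}g\ge e^{-KL}\Var_\rho g .
\]
\end{lemma}

\begin{proof}
We may assume $f>0$. Let $U_t=t\si+B_t$, where $B$ is an independent Brownian motion. Since $|\si|$ is constant, the law of $\si$ given $(U_s)_{s\le t}$ is $\rho_t=\cT_{U_t}\rho$. Write $m_t$ for its mean. Then $d\rho_t(\si)=\rho_t(\si)\ip{\si-m_t}{d\tilde B_t}$, where $\tilde B_t=U_t-\int_0^tm_s\,ds$ is a Brownian motion.

Let $M_t=\rho_t(f)$, and let $m_t'$ be the mean of $\nu_t=f\rho_t/M_t$. Then $dM_t=M_t\ip{m_t'-m_t}{d\tilde B_t}$, and It\^o's formula gives
\[
\frac d{dt}\Ent_\rho(f\mid U_t)=-\frac d{dt}\E[M_t\log M_t]=-\frac12\E\big[M_t|m_t'-m_t|^2\big].
\]
The variational formula for entropy and \eqref{eq:subg} for $\rho_t$ give $|m_t'-m_t|^2\le2K H(\nu_t\,|\,\rho_t)$. Thus the derivative is at least $-K\Ent_\rho(f\mid U_t)$, and $\Ent_\rho(f\mid U_L)\ge e^{-KL}\Ent_\rho f$.

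We may realize \eqref{eq:Y} as $Y=L^{-1}JU_L+(J-L^{-1}J^2)^{1/2}Z'$, with $Z'$ an independent standard Gaussian vector. By \eqref{eq:mono},
\[
\Ent_\rho(f\mid Y)\ge\Ent_\rho(f\mid U_L,Z')=\Ent_\rho(f\mid U_L).
\]
The variance bound follows by taking $f=1+sg$ and letting $s\to0$.
\end{proof}

\subsection{Conditioned product measures}
The following lemma is an application of the curvature method of \cite{CMS,CSa}. We include the argument.

\begin{lemma}\label{lem:slice}
Let $\rho$ be a fully supported product measure on $\{-1,+1\}^V$, conditioned on $N=k$. Then $\rho$ satisfies the pair Shearer inequality with constant $1$.
\end{lemma}

\begin{proof}
Call two configurations adjacent if they differ by exchanging a plus spin and a minus spin. Let $\Lip(g)$ be the largest difference of $g$ between adjacent configurations. Write $\rho_Af=\E[f\mid\si_{A^c}]$.

Let $\si,\tau$ be adjacent and differ at $i,j$. If $A$ contains both sites, then the conditional laws given $\si_{A^c}$ and $\tau_{A^c}$ coincide. Otherwise they can be coupled so that the outcomes are adjacent. This is clear if $A$ contains neither site, since then the laws inside $A$ agree. If $A$ contains exactly one of them, the laws inside $A$ are the same product measure conditioned on two consecutive values of the number of plus spins. These laws are stochastically ordered by Efron's theorem \cite{Efr}, so they can be coupled to differ at one site. Consequently, for $f>0$,
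\begin{equation}\label{eq:lip}
\Lip\Big(\sum_A\alpha_A\log\rho_Af\Big)\le(1-\gamma_2(\alpha))\Lip(\log f).
\end{equation}

Fix $\theta>1-\gamma_2(\alpha)$. For positive probability densities $u,f$ with respect to $\rho$, define
\[
F(u,f)=\sum_A\alpha_A\,\rho(u\log\rho_Af)-\theta\,\rho(u\log u).
\]
Nonnegativity of relative entropy gives $F(u,f)\le F(u,u)$. For fixed $f$, the maximum over $u$ is attained at the density
\[
f^+\propto\exp\Big(\theta^{-1}\sum_A\alpha_A\log\rho_Af\Big).
\]
Hence $F(f,f)\le F(f^+,f)\le F(f^+,f^+)$. By \eqref{eq:lip}, the iterates of $f\mapsto f^+$ converge to the constant $1$. Therefore $F(f,f)\le0$, that is,
\[
\sum_A\alpha_A\Ent_\rho(\rho_Af)\le\theta\Ent_\rho f .
\]
Let $\theta\downarrow1-\gamma_2(\alpha)$ and use $\Ent_\rho f=\Ent_\rho(\rho_Af)+\Ent_\rho(f\mid\si_{A^c})$. The case of general $f\ge0$ follows by homogeneity and continuity.
\end{proof}

\subsection{Covariance estimate}
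We need two elementary facts about sums of independent Bernoulli variables.

\begin{lemma}\label{lem:bernoulli}
Let $\pi$ be a fully supported product measure on $\{-1,+1\}^V$ and let $\mathsf v=\Var_\pi N$. For $0\le k\le n$,
\begin{align}
\pi(N=k)&\le \mathsf v^{-1/2},\label{eq:anti}\\
\Var_\pi\big(\sgn(N-k)\big)&\le22\,(1+\sqrt{\mathsf v})\,\pi(N=k),\label{eq:cheeger}
\end{align}
where $\sgn(0)=0$.
\end{lemma}

\begin{proof}
The characteristic function of $N$ has modulus at most $e^{-\mathsf v(1-\cos t)}$. Moreover $1-\cos t\ge t^2/5$ over the period centered at $0$. Fourier inversion gives \eqref{eq:anti}.

The sequence $a_j=\pi(N=j)$ is log-concave. Let $j_*$ be a mode, and suppose $j_*\le k$; the other case is symmetric. Then $a_{k+t}/a_k\le a_{j_*+t}/a_{j_*}$ for $t\ge0$. Summing over $t$ gives $\pi(N\ge k)\le a_k/a_{j_*}$. By Chebyshev's inequality, $a_{j_*}\ge\frac34(1+4\sqrt{\mathsf v})^{-1}$. Finally, the variance in \eqref{eq:cheeger} is at most $\pi\big((\sgn(N-k)+1)^2\big)\le4\pi(N\ge k)$.
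\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cov}]
Adding the same number to every $h_i$ does not change $\mu^k$. By continuity we may therefore assume that the grand canonical measure satisfies
\begin{equation}\label{eq:median}
\mu(N<k)=\mu(N>k).
\end{equation}
Throughout this proof $\si$ has law $\mu$, with mean $m$, and $Y$ is given by \eqref{eq:Y}. Thus $\mu=\E\,\mu_Y$, and $\mu_Y$ is the product measure with fields $b+\xi$, where $b=h+Jm$ and $\xi=Y-\E Y$.

\smallskip\noindent\emph{Step 1: the variance of $N$ given $Y$.} Define
\[
\mathsf v_Y=\Var_{\mu_Y}N=\sum_i\frac1{4\cosh^2(b_i+\xi_i)},\qquad w_i=\frac1{4\cosh^2b_i},\qquad s^2=\sum_iw_i .
\]
Then $\sum_iw_ie^{-2|\xi_i|}\le\mathsf v_Y\le\sum_iw_ie^{2|\xi_i|}$. By the Cauchy--Schwarz inequality, $\mathsf v_Y^{-1}\le s^{-4}\sum_iw_ie^{2|\xi_i|}$. From \eqref{eq:xi} we have $\E e^{2|\xi_i|}\le\Lambda:=2e^{2\kappa}$. Hence
\begin{equation}\label{eq:moments}
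\E\,\mathsf v_Y\le\Lambda s^2,\qquad \E\,\mathsf v_Y^{-1}\le\Lambda s^{-2}.
\end{equation}

\smallskip\noindent\emph{Step 2: a lower bound on $P=\mu(N=k)$.} Let $g=\sgn(N-k)$. By \eqref{eq:median}, $\Var_\mu g=1-P$. Set $T=2\Lambda e^{KL}$. The event $\{\mathsf v_Y>Ts^2\}$ has probability at most $\frac12e^{-KL}$, and on it we use $\Var_{\mu_Y}g\le1$. On its complement we use \eqref{eq:cheeger}. Since $\E\,\mu_Y(N=k)=P$, Lemma \ref{lem:loc} gives
\[
1-P\le e^{KL}\,\E\Var_{\mu_Y}g\le\tfrac12+22\,e^{KL}(1+\sqrt T\,s)P .
\]
Therefore
\begin{equation}\label{eq:lower}
P\ge\big(46\,e^{KL}\sqrt T\,(1+s)\big)^{-1}.
\end{equation}

\smallskip\noindent\emph{Step 3: an upper bound under tilts.} Let $|u|=1$ and $\ell=\ip u{\si-m}$. Since $|u_i|\le1$, the variance of $N$ under the product measure $\cT_u\mu_Y$ is at least $e^{-2}\mathsf v_Y$. By \eqref{eq:anti},
\[
\mu\big(e^\ell\one_{\{N=k\}}\big)=\E\big[\mu_Y(e^\ell)\,\cT_u\mu_Y(N=k)\big]\le\E\big[\mu_Y(e^\ell)\min\{1,e\,\mathsf v_Y^{-1/2}\}\big].
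\]
By Jensen's inequality and \eqref{eq:subg}, $\E[\mu_Y(e^\ell)^2]\le\mu(e^{2\ell})\le e^{2K}$. The Cauchy--Schwarz inequality and \eqref{eq:moments} now give
\begin{equation}\label{eq:upper}
\mu\big(e^\ell\one_{\{N=k\}}\big)\le e^K\min\Big\{1,\frac{e\sqrt\Lambda}s\Big\}\le\frac{2e^{K+1}\sqrt\Lambda}{1+s}.
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.} Divide \eqref{eq:upper} by \eqref{eq:lower}. The factors $1+s$ cancel. Applying the result to $u$ and $-u$, we obtain
\[
\mu^k(\cosh\ell)\le\Theta:=92\,e^{K+1+KL}\sqrt{T\Lambda},\qquad \log(2\Theta)=O(KL^2).
\]
The function $t\mapsto\cosh\sqrt t$ is convex on $[0,\infty)$, so $\mu^k(\ell^2)\le\log^2(2\Theta)$. Since $\Var_{\mu^k}\ip u\si\le\mu^k(\ell^2)$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:canonical}}
Let $\si$ now have law $\rho=\mu^k$. Every tilt of $\rho$ is a canonical measure with the same interaction. By Theorem \ref{th:cov}, Lemma \ref{lem:loc} therefore applies to $\rho$ with $c_0K^2L^4$ in place of $K$. It gives $\Ent_\rho(f\mid Y)\ge C^{-1}\Ent_\rho f$.

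By \eqref{eq:posterior}, $\rho_Y$ is a product measure conditioned on $N=k$. Using \eqref{eq:mono}, and then Lemma \ref{lem:slice} for each value of $Y$,
\begin{align*}
\sum_A\alpha_A\Ent_\rho(f\mid\si_{A^c})&\ge\sum_A\alpha_A\Ent_\rho(f\mid\si_{A^c},Y)\\
&\ge\gamma_2(\alpha)\Ent_\rho(f\mid Y)\ge C^{-1}\gamma_2(\alpha)\Ent_\rho f .
\end{align*}

For the last assertion we use a result of Cryan, Guo and Mousa \cite{CGM}: every strongly log-concave measure $\pi$ on $k$-subsets satisfies $\Ent_\pi f\le k\Ent_\pi(f\mid\si^-)$. Conditioned product measures are strongly Rayleigh, and hence strongly log-concave. Therefore
\[
k\Ent_\rho(f\mid\si^-)\ge k\Ent_\rho(f\mid\si^-,Y)\ge\Ent_\rho(f\mid Y)\ge C^{-1}\Ent_\rho f .\qed
\]

\section{Proof of Theorem \ref{th:nonlinear}}

After localization, the entropy produced by an exchange splits into contributions from single sites. We first estimate one such contribution.

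\subsection{An inequality for a single site}
Let $a$ be a random, strictly positive probability vector on $S$. Let $\zeta:S\to\R$ be a random function on the same probability space, and let $\theta\propto e^\zeta$ be the associated probability vector. Primes denote an independent copy of $(a,\zeta,\theta)$. For a function $v$ on $S$, write $\cT_v\theta\propto e^v\theta$. Define
\[
\cE=\inf_{v}\E\,H(a\,|\,\cT_v\theta),\qquad r=\E\|\zeta\|_\infty,
\]
where the infimum is over deterministic $v$.

Let $\cD$ be the expected relative entropy of $a\otimes a'$ with respect to $\theta\otimes\theta'$, conditioned on the unordered pair of outcomes. To write it explicitly, for $u,w>0$ and $\delta\in\R$ set
\begin{equation}\label{eq:Psi}
\Psi(u,w;\delta)=u\delta+(u+w)\log\frac{ue^{-\delta}+w}{u+w}.
\end{equation}
This is $u+w$ times the relative entropy between the two-point laws proportional to $(u,w)$ and to $(ue^{-\delta},w)$. With $z=\log(a/\theta)-\log(a'/\theta')$,
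\begin{equation}\label{eq:D}
\cD=\E\sum_{\{x,y\}}\Psi\big(a(x)a'(y),\,a(y)a'(x);\,z(x)-z(y)\big),
\end{equation}
where the sum is over the two-element subsets of $S$. Multiplying $\theta$ and $\theta'$ by the same deterministic positive function, and normalizing, changes neither $\cD$ nor $\cE$.

\begin{lemma}\label{lem:site}
One always has $\cE\le\log q+2r$. If $r\le B$ and $\E\,a(x)\ge\eps$ for all $x\in S$, then $\cE\le C_1\cD$, where
\[
C_1=8q\,\eps^{-1}\big(1+e^{8B/\eps}\big)(1+\log q+2B).
\]
\end{lemma}

\begin{proof}
The first bound follows by taking $v=0$, since $-\log\theta\le\log q+2\|\zeta\|_\infty$. For the second, put $b=\E\min_xa(x)$ and $t_0=(1+e^{8B/\eps})^{-1}$. We claim that
\begin{equation}\label{eq:two}
\cD\ge b\,\cE,\qquad \cD+b\ge\frac{t_0\eps}{8q}.
\end{equation}
These imply $\frac{t_0\eps}{8q}\cE\le\cD\cE+b\cE\le(\cE+1)\cD$, which proves the lemma.

To prove the first claim, let $\varphi(t)=e^t-1-t\ge0$. Direct minimization shows that
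\[
\Psi(u,w;\delta)=\min_{t\in\R}\big\{u\varphi(t-\delta)+w\varphi(t)\big\}.
\]
Hence $\Psi$ is nondecreasing in $u$ and in $w$. It is also homogeneous of degree one in $(u,w)$. The sum in \eqref{eq:D} is therefore at least $\min_x a'(x)$ times
\[
\sum_{\{x,y\}}\Psi\big(a(x),a(y);\,z(x)-z(y)\big).
\]
Let $\bar\theta\propto ae^{-z}$, so that $\bar\theta=\cT_v\theta$ with $v=\log(a'/\theta')$. View $\bar\theta$ as a product measure on $q$ sites conditioned to have one plus spin. Lemma \ref{lem:slice}, with $\alpha$ uniform on pairs and $f=a/\bar\theta$, shows that the last sum is at least $H(a\,|\,\bar\theta)$. Given the primed variables, $v$ is deterministic, so the conditional expectation of $H(a\,|\,\bar\theta)$ is at least $\cE$. Thus $\cD\ge b\,\cE$.

For the second claim, let $F=\{\|\zeta\|_\infty\le2B/\eps\}$, and define $F'$ in the same way. By Markov's inequality, $F^c$ has probability at most $\eps/2$. Hence $F$ has probability at least $1/2$, and $\E[a'(y)\one_{F'}]\ge\eps/2$ for every $y$.

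Choose distinct $x,y$, as functions of $a$, at which $a$ is maximal and minimal respectively. Keep only this term in \eqref{eq:D}. Its weights satisfy
\[
u=a(x)a'(y)\ge a'(y)/q,\qquad w=a(y)a'(x)\le\min a .
\]
On $F\cap F'$, the conditional probability $t$ of the arrangement $(y,x)$ under $\theta\otimes\theta'$ is at least $t_0$. Apply the variational formula for entropy with the test function equal to $-1$ on that arrangement and $0$ on the other. It shows that the term is at least
\[
-w-(u+w)\log\big(1-t(1-e^{-1})\big)\ge-w+ut_0/2 .
\]
Taking expectations on $F\cap F'$ gives $\cD\ge-b+\frac{t_0}{2q}\cdot\frac12\cdot\frac\eps2$.
\end{proof}

\subsection{Stochastic localization and recombination}
Write $\mu=\mu_p=\mu_{J,h}$ and $\mathcal H=H(p\,|\,\mu)$. We may assume that $p$ has full support: replace it by $(1-t)p+t\mu$, which has the same marginals, and let $t\to0$ at the end.

Let $(\si,Y)$ and $(\si',Y')$ be independent and identically distributed, with the observations generated as in \eqref{eq:Y}. We denote their joint law by $\bbP$ when the configurations have law $p$, and by $\bbQ$ when they have law $\mu$. For a discrete variable $U$, define
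\[
\mathsf H(U\mid W)=\E_\bbP\log\frac{\bbP(U\mid W)}{\bbQ(U\mid W)}.
\]
This quantity satisfies the chain rule. We also use the implication
\begin{equation}\label{eq:convex}
\bbQ(U\mid W,W')=\bbQ(U\mid W)\quad\Longrightarrow\quad\mathsf H(U\mid W,W')\ge\mathsf H(U\mid W),
\end{equation}
which holds because the difference is a conditional mutual information under $\bbP$.

Since $p$ and $\mu$ have the same mean, so does $Y$ under $\bbP$ and $\bbQ$. Let $\xi=Y-\E Y$. For each site $i$, set $W_i=(Y,\si_1,\dots,\si_{i-1})$ and $W_i'=(Y',\si'_1,\dots,\si'_{i-1})$. Let $\cD_i,\cE_i,r_i$ be the quantities of Lemma \ref{lem:site}, computed under $\bbP$, for
\[
a=\bbP(\si_i=\cdot\mid W_i),\qquad \zeta(x)=\ip{\xi_i}x .
\]
Note that $\E_\bbP\,a(x)=p(\si_i=x)\ge\eps$. Under $\bbQ$, the spins are independent given $Y$, and the law of $\si_i$ is a deterministic tilt of $\theta\propto e^\zeta$. In particular,
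\[
\cD_i=\mathsf H(\si_i,\si_i'\mid\si_i+\si_i',W_i,W_i').
\]

\begin{lemma}\label{lem:production}
$H(R_\alpha(p)\,|\,\mu)\le\mathcal H-\frac12\gamma(\alpha)\sum_i\cD_i$.
\end{lemma}

\begin{proof}
Let $G_A$ be as in \eqref{eq:GA}. Given $A$, the resampled pair has relative entropy $2\mathcal H-\mathsf H(\si,\si'\mid G_A)$ with respect to $\mu\otimes\mu$. Relative entropy is convex, and it is superadditive when the reference measure is a product. Hence
\[
2H(R_\alpha(p)\,|\,\mu)\le2\mathcal H-\sum_A\alpha_A\,\mathsf H(\si,\si'\mid G_A).
\]
The density $d\bbP/d\bbQ$ is a function of $(\si,\si')$. Applying \eqref{eq:mono} to it gives
\[
\mathsf H(\si,\si'\mid G_A)\ge\mathsf H(\si,\si'\mid G_A,Y,Y').
\]
Expand the right-hand side by the chain rule over $i\in A$, in increasing order. In the term for $i$, the conditioning determines $(\si_i+\si_i',W_i,W_i')$. The $\bbQ$-conditional law of $(\si_i,\si_i')$ depends only on $(\si_i+\si_i',Y,Y')$. By \eqref{eq:convex}, this term is at least $\cD_i$. Averaging over $A$ finishes the proof.
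\end{proof}

The next lemma is where the conservation laws are used.

\begin{lemma}\label{lem:tilts}
$\sum_i\cE_i\ge e^{-KL}\mathcal H$.
\end{lemma}

\begin{proof}
Let $p_Y$ be the law of $\si$ given $Y$ under $\bbP$. For every $v\in\R^{dn}$, the measure $(\cT_v\mu)_Y$ is the product measure with fields $h+v+Y$. By the chain rule, $\E_\bbP H(p_Y\,|\,(\cT_v\mu)_Y)$ is a sum over sites, in which the term for $i$ depends only on $v_i$. The infimum of that term is $\cE_i$, because every function on $S$ is affine. Thus
\[
\sum_i\cE_i=\inf_v\E_\bbP H\big(p_Y\,|\,(\cT_v\mu)_Y\big).
\]
Lemma \ref{lem:loc}, applied to $\rho=\cT_v\mu$ and $f=p/\rho$, bounds the expectation from below by $e^{-KL}H(p\,|\,\cT_v\mu)$. Since $p$ and $\mu$ have the same mean,
\[
H(p\,|\,\cT_v\mu)=H(p\,|\,\mu)+H(\mu\,|\,\cT_v\mu)\ge\mathcal H .\qedhere
\]
\end{proof}

\subsection{Conclusion of the proof}
A bound on the operator norm of $J$ does not prevent some local fields from being very large under $p$. We show that the corresponding sites carry at most half of the lower bound in Lemma \ref{lem:tilts}. With $\kappa$ as in \eqref{eq:xi}, set
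\[
\lambda=12e^{KL},\qquad B=2\log(2q)+\kappa\lambda,\qquad I=\{i: r_i>B\}.
\]
The variable $X=\sum_{i\in I}\max_{x\in S}|\ip{\xi_i}x|$ is a maximum of at most $(2q)^{|I|}$ linear functions $\ip u\xi$ with $|u|^2=|I|$. By \eqref{eq:xi},
\[
\log\E_\bbQ\,e^{\lambda X}\le|I|\big(\log(2q)+\kappa\lambda^2/2\big)\le\tfrac12\lambda B|I|\le\tfrac12\lambda\sum_{i\in I}r_i .
\]
The relative entropy between the two laws of $(\si,Y)$ is $\mathcal H$. The variational formula therefore gives
\[
\lambda\sum_{i\in I}r_i=\lambda\,\E_\bbP X\le\mathcal H+\tfrac12\lambda\sum_{i\in I}r_i ,
\]
so that $\sum_{i\in I}r_i\le2\mathcal H/\lambda$. For $i\in I$ we have $r_i\ge\log q$, and the first part of Lemma \ref{lem:site} gives $\cE_i\le3r_i$. Hence
\[
\sum_{i\in I}\cE_i\le6\mathcal H/\lambda=\tfrac12e^{-KL}\mathcal H .
\]
By Lemma \ref{lem:tilts} and the second part of Lemma \ref{lem:site},
\[
\tfrac12e^{-KL}\mathcal H\le\sum_{i\notin I}\cE_i\le C_1\sum_i\cD_i .
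\]
Lemma \ref{lem:production} now gives \eqref{eq:nonlinear} with $c=e^{-KL}/(4C_1)$.\qed

\section{Proof of Theorem \ref{th:counter}}

\subsection{Reduction to ranks}
Let $M$ be an invertible $k\times k$ real matrix, with rows indexed by $V_1$ and columns indexed by $V_2$. Let $V$ be the disjoint union of $V_1$ and $V_2$. For $A\subset V$, write $M_A$ for the submatrix with rows $A\cap V_1$ and columns $A\cap V_2$.

For $t>0$, let $\rho$ be the determinantal measure of the matrix $(\,I\;\;tM\,)$. For $U_1\subset V_1$ and $U_2\subset V_2$ of equal size, the set $(V_1\setminus U_1)\cup U_2$ has weight $t^{2|U_1|}\det(M_{U_1\cup U_2})^2$. Take $f=\one_{\{V_1\}}/\rho(\{V_1\})$. Then $\Ent_\rho(f\mid\si_{A^c})$ is minus the logarithm of the conditional probability of the configuration $V_1$ given its restriction to $A^c$. That is,
\[
\Ent_\rho(f\mid\si_{A^c})=\log\sum_{\substack{U_1\subset A\cap V_1,\ U_2\subset A\cap V_2\\ |U_1|=|U_2|}}t^{2|U_1|}\det(M_{U_1\cup U_2})^2 .
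\]
The sum is a polynomial in $t^2$ of degree $\rank M_A$. The case $A=V$ gives $\Ent_\rho f$. Therefore
\begin{equation}\label{eq:rank}
\lim_{t\to\infty}\frac{\Ent_\rho(f\mid\si_{A^c})}{\Ent_\rho f}=\frac{\rank M_A}k .
\end{equation}
We need a distribution on submatrices of small rank that covers every entry with constant probability.

\subsection{A cover by submatrices of small rank}
The ratio in \eqref{eq:rank} is the one underlying Razborov's rank method \cite{Raz}. We use the lifting technique of Pitassi and Robere \cite{PR17,PR18}, applied to a system of equations that is far from satisfiable. The input is the following consequence of the lower bounds of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} for random parity equations.

\smallskip
\emph{There is $\delta>0$ such that, for all large $m$, there exists a system of equations $\prod_{i\in T_j}z_i=b_j$ in $z\in\{-1,+1\}^m$, with $|T_j|=3$ and $b_j=\pm1$, having the following properties.}
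\begin{enumerate}
\item[(a)] \emph{Every $z$ violates at least one third of the equations.}
\item[(b)] \emph{There is a real function $w$ on $\{-1,+1\}^m$ with $\sum_zw(z)=1$ such that, for every $j$ and every polynomial $g$ of degree at most $\delta m$,}
\[
\sum_zw(z)\Big(\prod_{i\in T_j}z_i-b_j\Big)g(z)=0 .
\]
\end{enumerate}

Let $T=T_j$, and suppose that $\tau\in\{-1,+1\}^T$ violates the $j$-th equation. Applying (b) to $\one_{\{z_T=\tau\}}g$ shows that
\begin{equation}\label{eq:vanish}
\sum_zw(z)\one_{\{z_T=\tau\}}\,g(z)=0\qquad\text{whenever }\deg g\le\delta m-3 .
\end{equation}

Fix an integer $r$ with $(r-1)^\delta\ge4$. Let $G_{+1}$ be the $r\times r$ identity matrix. Let $G_{-1}$ have zeros on the diagonal and $-1$ elsewhere. Define a matrix indexed by $[r]^m\times[r]^m$ by
\[
\widetilde M=\sum_zw(z)\,G_{z_1}\otimes\dots\otimes G_{z_m}.
\]
Both $G_{+1}$ and $G_{-1}$ act as the identity on vectors with zero sum. On constant vectors they have eigenvalues $\chi(+1)=1$ and $\chi(-1)=1-r$. For $U\subset[m]$, consider the tensors that are constant in the coordinates in $U$ and have zero sum in each other coordinate. They form a space of dimension $(r-1)^{m-|U|}$, and the whole space is the direct sum of these. On the space for $U$, the matrix $\widetilde M$ acts as the scalar $\sum_zw(z)\prod_{i\in U}\chi(z_i)$. For $U=\emptyset$ this scalar is $1$. Hence
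\[
k:=\rank\widetilde M\ge(r-1)^m .
\]

Let $T=T_j$ and $u,v\in[r]^T$. Define $\tau\in\{-1,+1\}^T$ by setting $\tau_i=+1$ exactly when $u_i=v_i$. Call $(j,u,v)$ \emph{violating} if $\tau$ violates the $j$-th equation. Up to sign, the submatrix of $\widetilde M$ with rows $\{x:x_T=u\}$ and columns $\{y:y_T=v\}$ is
\[
\sum_zw(z)\one_{\{z_T=\tau\}}\bigotimes_{i\notin T}G_{z_i}.
\]
We diagonalize it in the same way. The function $\prod_{i\in U}\chi(z_i)$ has degree at most $|U|$. If $(j,u,v)$ is violating, then by \eqref{eq:vanish} the eigenvalue vanishes whenever $|U|\le\delta m-3$. The rank of the submatrix is therefore at most
\begin{equation}\label{eq:smallrank}
\sum_{\substack{U\subset[m]\setminus T\\|U|>\delta m-3}}(r-1)^{m-3-|U|}\le2^m(r-1)^{(1-\delta)m}\le2^{-m}k .
\end{equation}

\subsection{Conclusion of the proof}
Let $M$ be an invertible $k\times k$ submatrix of $\widetilde M$, with rows $V_1$ and columns $V_2$. Thus $n=2k\le(2r)^m$. Define $\alpha$ as follows. Take $A=V_1$ with probability $1/3$, and $A=V_2$ with probability $1/3$. Otherwise choose $j$ and $u,v\in[r]^{T_j}$ uniformly, and take
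\[
A=\{x\in V_1:x_{T_j}=u\}\cup\{y\in V_2:y_{T_j}=v\}
\]
if $(j,u,v)$ is violating, and $A=\emptyset$ if it is not.

A pair within $V_1$ or within $V_2$ is covered with probability at least $1/3$. For $x\in V_1$ and $y\in V_2$, apply (a) to the vector $z$ with $z_i=+1$ exactly when $x_i=y_i$. It shows that $\{x,y\}$ is covered with probability at least $r^{-6}/9$. Hence $\gamma_2(\alpha)\ge\gamma_0:=r^{-6}/9$.

The blocks $V_1$, $V_2$ and $\emptyset$ have $\rank M_A=0$. By \eqref{eq:smallrank}, $\sum_A\alpha_A\rank M_A\le\frac13\,2^{-m}k$. So \eqref{eq:rank} gives, for $t$ large enough,
\[
\sum_A\alpha_A\Ent_\rho(f\mid\si_{A^c})\le2^{-m}\Ent_\rho f\le n^{-c}\Ent_\rho f,\qquad c=\frac1{\log_2(2r)}.\qed
\]

\end{document}
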